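# Dynamic Triage Score: Nearly Identified Utilities Are Nearly Additive at Every Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual utility judges a decision by its outcome and by the outcomes that other decisions would have produced. Imai, Shin, Greiner and Halen (2026) show that, for a single unconfounded decision, an additive counterfactual utility has an identified expectation. They leave sequential decisions open. With two or more decisions, additivity no longer suffices. We extend their theorem to *sequentially additive* utilities and prove a quantitative converse.

Suppose that, at the observed distribution, the identified set of every decision rule has width at most $W$. Suppose also that each intermediate outcome splits into two events of probability at least $\lambda$. Then one sequentially additive utility matches the given utility with mean absolute error at most $(1/\lambda+5)W$, under every rule and every population consistent with the data. The constant does not depend on the numbers of periods, decisions or outcomes, and it cannot be reduced below $1/\lambda-1$. For uniform error and the least favorable observed distribution, the best constant over $T$ periods is exactly $T-1/2$.

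## 1 Introduction

Judges and physicians often decide about the same person several times. A defendant who is released and then rearrested returns for another bail decision, made in light of what has happened. An assessment of such a system may reasonably include regret over courses of action that were not taken.

Imai et al. (2026) develop the triage score framework for assessments of this kind. Their Theorem 1 identifies the expected utility of human-alone, human-with-AI and AI-alone systems when there is one decision and the utility is additive in the potential outcomes. Koch and Imai (2025) show that additivity is also necessary for exact identification. Two questions remain. The first, raised by Imai et al. as future work, is what happens when decisions are sequential. The second is whether the restriction to additive utilities is an artifact of demanding *exact* identification. A policymaker would accept narrow bounds if they made a much richer class of utilities available.

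In this paper, we answer both questions. We first identify the expectation of every sequentially additive utility (Theorem 1). With one period, this recovers the theorem of Imai et al. under a weaker positivity condition.

Our main result is that tolerating narrow bounds adds only small perturbations of this class (Theorem 2). At a given observed distribution with nondegenerate outcomes, the largest width of an identified set is comparable to the distance from the utility to the sequentially additive class. The comparison does not deteriorate with the horizon, and we determine its constant up to a bounded additive term. We also solve the corresponding worst-case problem, where the best constant grows linearly in the horizon and can be found exactly (Theorem 3).

For one period, Theorems 2 and 3 reduce to classical duality. With several periods, duality supplies a different approximation for each decision rule, and these approximations disagree on the trajectories that the rules share. The main work is to merge them into one utility.

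Section 2 gives a motivating example, and Section 3 defines sequential additivity. Section 4 states the results, and Section 5 concludes. The proofs are in the Appendix. Throughout, "width" refers to an identified set and not to sampling uncertainty.

### Related Literature

The closest work concerns exact identification for one decision. Besides the two papers above, Koch and Imai (2026) treat restricted supports, and Koch, Imai and Strzalecki (2026) axiomatize additivity. Ben-Michael, Imai and Jiang (2024) and Kawakami and Tian (2026) bound nonadditive functionals. For sequential decisions, we use the g-formula of Robins (1986) and backward induction as in Murphy (2003). Shahn (2026) derives sharp bounds for one cross-world quantity, the value of an oracle regime. Our question concerns all utilities and all rules at once.

The duality for a single rule is that of marginal problems (Kellerer, 1984) and of approximation by sums of univariate functions (Diliberto and Straus, 1951; Golomb, 1959). Vershik, Zatitskiy and Petrov (2014) study a two-marginal version of the norm in Theorem 2. Our results are in the spirit of Kalton and Roberts (1983) on nearly additive set functions and of the distance formula of Arveson (1975), although we use neither.

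The proofs borrow two devices. One is the replacement of mixed strategies by behavior strategies (Kuhn, 1953). The other is the Hadamard configuration that is extremal for the Jung constant of $\ell_1^n$ (Dol'nikov, 1987).

## 2 Motivating Application

Imai et al. (2026) analyze a trial in Utah that randomized whether judges saw an algorithmic recommendation. Their analysis keeps only each defendant's first arrest. The following hypothetical example shows what changes when a second decision is included.

**Example 1 (Additivity does not suffice).** Let $d_t=1$ denote cash bail and $d_t=0$ release, for $t=1,2$. Let $Y_1(d_1)$ indicate rearrest after the first decision. Consider
$$u=-\mathbb 1\{d_1=d_2=1\}\,\mathbb 1\{Y_1(0)=0\},$$
the regret of twice imposing cash bail on someone who could safely have been released. This utility involves one potential outcome, so it is additive in the sense of Koch and Imai (2025). Its expectation is identified for every fixed pair $(d_1,d_2)$.

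Now take the rule that imposes cash bail first and repeats it only after a rearrest. Its expected utility is $-\Pr(Y_1(0)=0,Y_1(1)=1)$. If both rearrest probabilities equal $1/2$, every value in $[-1/2,0]$ is consistent with the data, even when all decisions are randomized.

## 3 Dynamic Triage Score

We introduce the relevant class of utilities with two binary decisions and then give the general definition.

### 3.1 Binary Case

With two periods, a sequentially additive utility of the decisions $(d_1,d_2)$ has the form
$$\sum_{k_1,k_2}\omega_1\big(d_1;k_1,k_2,Y_1(k_1),Y_2(k_1,k_2)\big)+\sum_{k_2}\omega_2\big(d_1,d_2;k_2,Y_1(d_1),Y_2(d_1,k_2)\big).$$
The first decision may be compared with every course of action. The second may be compared only with the courses that remain open when it is made.

### 3.2 Comparison with the Existing Additive Framework

Unlike ordinary additivity, this form allows arbitrary interactions among outcomes along one course of action. However, it forbids a later decision from interacting with a course already forgone, which is what happens in Example 1. The restriction resembles consequentialism in dynamic choice (Hammond, 1988; Machina, 1989).

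The specification of Imai et al., applied to decision sequences, belongs to the class. It equals a function of the realized trajectory plus a sum over all courses of action that does not depend on the decisions.

### 3.3 General Case

A *history* is a sequence $h=(d_1,y_1,\dots,d_t,y_t)$ with $0\le t\le T$. Some nonempty histories are *terminal* and have no extensions, including all those with $t=T$. We call terminal histories *trajectories* and denote them by $\ell$.

After a nonterminal $h$, a decision $d\in\mathcal D(h)$ is made and an outcome $y\in\mathcal Y(hd)$ follows. These sets are finite and nonempty, and $|\mathcal Y(hd)|\ge2$. An outcome records everything learned before the next decision, including any new AI recommendation. We write $\preceq$ and $\prec$ for the prefix and proper prefix relations.

A *principal stratum* $s$ is the set of histories that a unit would produce under all possible decisions. Formally, $s$ contains the empty history and is closed under prefixes. For each nonterminal $h\in s$ and each $d\in\mathcal D(h)$, it contains exactly one history $hdy$. When $T=1$, specifying $s$ amounts to specifying the vector of potential outcomes. A *counterfactual utility* is any real function $u(\ell,s)$ of a stratum $s$ and a realized trajectory $\ell\in s$.

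**Definition 1 (Sequentially additive utility).** A utility $v$ is sequentially additive, written $v\in\mathcal U^{\rm Seq}$, if for some weights $\omega$,
$$v(\ell,s)=\sum_{hd}\ \sum_{g\succeq h}\omega(hd,g)\,\mathbb 1\{hd\prec\ell\}\,\mathbb 1\{g\in s\},\tag{1}$$
where $g$ ranges over histories.

A *rule* $\pi$ chooses $d$ at $h$ with probability $\pi(d\mid h)$, using randomization independent of the unit's stratum $S$. Write $L^\pi$ for the resulting trajectory, and put $\rho_\pi(g)=\prod_{hd\preceq g}\pi(d\mid h)$. Rules and utilities may depend measurably on baseline covariates $X$, and utilities are bounded. We suppress this dependence and define
$$U(u;\pi\mid x)=\mathbb E[u(L^\pi,S)\mid X=x],\qquad \overline U(u;\pi)=\mathbb E[U(u;\pi\mid X)].$$

## 4 Statistical Evaluation and Learning

### 4.1 Assumptions and Nonparametric Identification

Let $Z\in\{0,1\}$ indicate whether the human decision maker is shown the AI recommendations, and let $L(z)$ be the trajectory under $Z=z$. We observe $(X,Z,L)$ with $L=L(Z)$. The first recommendation is included in $X$, so the AI-alone system is a rule.

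**Assumption 1 (Single-blinded and unconfounded provision).** $L(z)\in S$ for $z=0,1$; $Z\perp\!\!\!\perp(S,L(0),L(1))\mid X$; and $0<\Pr(Z=1\mid X)<1$.

**Assumption 2 (Sequential unconfoundedness).** For every nonterminal $h$, the decision made at $h$ is independent of $S$ given $X$, $Z$ and $h\prec L$.

**Assumption 3 (Pooled positivity).** Almost surely, $\Pr(h\prec L\mid X)>0$ implies $\Pr(hd\prec L\mid X)>0$ for every $d\in\mathcal D(h)$.

When $T=1$, these follow from Assumptions 1–3 of Imai et al. (2026). Their positivity condition requires every decision to occur in both arms, whereas one arm suffices here.

Fix $x$, and define the decision and outcome models
$$\pi_z(d\mid h)=\Pr(hd\prec L\mid h\prec L,Z=z,X=x),\qquad m(y\mid hd)=\Pr(hdy\preceq L\mid hd\prec L,X=x).$$
Use arbitrary distributions where the conditioning event is null. Put
$$p(g)=\prod_{hdy\preceq g}m(y\mid hd),\qquad \mathcal Q(p)=\{\text{laws }Q\text{ of }S:\ Q(g\in S)=p(g)\text{ for all }g\}.$$

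**Lemma 1.** *Under Assumptions 1–3, the following hold for almost every $x$. The pair $(L(z),S)$ has the same conditional law as $(L^{\pi_z},S)$. The conditional laws of $S$ that are consistent with the assumptions and the data are exactly those in $\mathcal Q(p)$.*

The two human systems can therefore be treated as rules.

**Theorem 1 (Identification).** *Under Assumptions 1–3, for every $v$ of the form (1) and every rule $\pi$, including $\pi_0$ and $\pi_1$,*
$$U(v;\pi\mid x)=\sum_{hd}\rho_\pi(hd)\sum_{g\succeq h}\omega(hd,g)\,p(g).$$
*Consequently, $\overline U(v;\pi)$ is identified.*

Appendix A.1 proves both statements. To recover Theorem 1 of Imai et al., take $T=1$, $\omega(d,dy)=u^d_y$, $\omega(d,d'y)=\tilde u^{d'}_y$ for $d'\ne d$, and all other weights zero.

### 4.2 Evaluating Decisions under Arbitrary Utilities

For a general utility, Lemma 1 shows that the identified set of $U(u;\pi\mid x)$ is the interval $\{\mathbb E_Q\,u(L^\pi,S):Q\in\mathcal Q(p)\}$. We compare the widest such interval with the distance from $u$ to the sequentially additive class:
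$$W_p(u)=\max_\pi\ \max_{Q,Q'\in\mathcal Q(p)}\big\{\mathbb E_Q\,u(L^\pi,S)-\mathbb E_{Q'}\,u(L^\pi,S)\big\},$$
$$\delta_p(u)=\min_{v\in\mathcal U^{\rm Seq}}\ \max_\pi\ \max_{Q\in\mathcal Q(p)}\mathbb E_Q\big|u(L^\pi,S)-v(L^\pi,S)\big|.$$
In $\delta_p$, one $v$ must serve all rules. The absolute value is inside the expectation, so errors for different units cannot cancel. A small $\delta_p$ thus means that $u$ and $v$ express nearly the same judgments about individual cases.

**Definition 2 (Balance).** Let $0<\lambda\le1/2$. We call $p$ *$\lambda$-balanced* if the following holds whenever $p(h)>0$ and some $hdy$ is nonterminal: the set $\mathcal Y(hd)$ splits into two parts, each of probability at least $\lambda$ under $m(\cdot\mid hd)$.

For rearrest, balance means that its probability lies in $[\lambda,1-\lambda]$. For general outcomes and $\lambda\le1/3$, it suffices that no category have probability above $1-\lambda$. Rare categories are allowed, and final-period outcomes are unrestricted.

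We can now state the main result.

**Theorem 2 (Horizon-free stability at the observed distribution).** *If $p$ is $\lambda$-balanced, then every counterfactual utility satisfies*
$$\tfrac12W_p(u)\ \le\ \delta_p(u)\ \le\ \Big(\frac1\lambda+5\Big)W_p(u).$$
*No constant smaller than $1/\lambda-1$ can replace $1/\lambda+5$, even for $T=2$ and binary outcomes.*

The inequalities are proved in Appendix A.3, and the last claim in Appendix A.5. The optimizers involved solve finite linear programs whose coefficients are measurable in $x$. They can therefore be chosen measurably, and the inequalities may be averaged over $X$ when balance holds almost surely.

**Corollary 1.** *Let $p$ be $\lambda$-balanced.*

*(a) $U(u;\pi\mid x)$ is identified for every rule if and only if $u$ agrees with a sequentially additive utility on all strata whose histories all have $p>0$.*

*(b) Suppose that the difference in expected utility between any two rules has an identified set of width at most $w$. Then some utility $v(\ell,s)+\varpi(s)$ with $v\in\mathcal U^{\rm Seq}$ approximates $u$ with mean absolute error at most $(1/\lambda+5)w$, under every rule and every $Q\in\mathcal Q(p)$.*

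The corollary is also proved in Appendix A.3. For finite outcomes, part (b) with $T=1$ and $w=0$ gives the necessity of additivity up to an intercept, as in Koch and Imai (2025).

A utility may have to be specified before any data are seen. The natural quantities are then
$$W(u)=\max_pW_p(u),\qquad \delta(u)=\min_{v\in\mathcal U^{\rm Seq}}\ \max_{\ell\in s}|u(\ell,s)-v(\ell,s)|,$$
where $p$ ranges over all outcome models, balanced or not, and the last maximum is over all pairs $(\ell,s)$.

**Theorem 3 (Sharp uniform stability).** *With at most $T$ periods, every counterfactual utility satisfies*
$$\tfrac12W(u)\ \le\ \delta(u)\ \le\ \big(T-\tfrac12\big)W(u).$$
*For every $T$, the constant $T-1/2$ is the smallest that holds for all numbers of decisions, even with binary outcomes.*

Appendices A.4 and A.5 contain the proof. Theorem 3 shows that approximation errors really can accumulate from one period to the next. Theorem 2 shows that, on average and at a balanced distribution, any such accumulation must also appear in the width of some identified set.

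### 4.3 Optimizing Decisions

For $v$ of the form (1) and $p(h)>0$, define the *dynamic triage score* by the backward recursion
$$V(hd)=\sum_{g\succeq h}\omega(hd,g)\frac{p(g)}{p(h)}+\sum_{y:\,p(hdy)>0}m(y\mid hd)\max_{d'}V(hdyd'),$$
where the maximum is zero if $hdy$ is terminal.

A rule reaches $h$ and chooses $d$ with probability $\rho_\pi(hd)p(h)$. Theorem 1 therefore expresses $U(v;\pi\mid x)$ as an expected sum of rewards, with the first term of $V(hd)$ as the reward at $hd$. By backward induction, choosing a decision with the highest score at each history is optimal. The score needs only the outcome model, and not the joint law of the potential outcomes.

## 5 Concluding Remarks

For sequential decisions, sequential additivity takes the place of additivity, and this conclusion is stable. If the data nearly determine the expected utility of every rule, then the utility itself is nearly sequentially additive.

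The results concern finite outcomes and all rules simultaneously. A utility far from the class may still be identified for one particular rule. We have not studied estimation, and the best constant in Theorem 2 is located only within $[1/\lambda-1,\,1/\lambda+5]$. It would also be useful to obtain analogous bounds under monotonicity or limited carryover.

## Appendix A: Proofs

All probabilities are conditional on $X=x$.

### A.1 Proofs of Lemma 1 and Theorem 1

Fix a stratum $s$ of positive probability. By Assumption 2, given $S=s$, $Z=z$ and $h\prec L$, the next decision has law $\pi_z(\cdot\mid h)$. The next outcome is then determined by $s$. Induction along $g$ gives
$$\Pr(g\preceq L\mid S=s,Z=z)=\rho_{\pi_z}(g)\mathbb 1\{g\in s\}.$$
By Assumption 1, the left side equals $\Pr(g\preceq L(z)\mid S=s)$. This proves the first claim of Lemma 1.

Put $q(g)=\Pr(g\in S)$ and $\bar\rho=\sum_z\Pr(Z=z)\rho_{\pi_z}$. Since $S$ is independent of $Z$,
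$$\Pr(g\preceq L)=\bar\rho(g)q(g),\qquad \Pr(hd\prec L)=\bar\rho(hd)q(h),\qquad \bar\rho(hdy)=\bar\rho(hd).$$
If $q(h)>0$ and $\bar\rho(h)>0$, Assumption 3 gives $\bar\rho(hd)>0$, and hence $m(y\mid hd)=q(hdy)/q(h)$. If $q(h)=0$, then $q(hdy)=0$. Induction from the empty history yields $q=p$, so the law of $S$ lies in $\mathcal Q(p)$.

Conversely, take any $Q\in\mathcal Q(p)$. Draw $S\sim Q$ independently of $Z$, and generate $L(z)$ by the rule $\pi_z$. Then $\Pr(L=\ell\mid Z=z)=\rho_{\pi_z}(\ell)p(\ell)$, which is the observed law, and Assumptions 1–3 hold. This proves Lemma 1.

Finally, if $g\succeq h$, then $g\in S$ implies $h\in S$. Thus $\Pr(hd\prec L^\pi,\ g\in S)=\rho_\pi(hd)p(g)$. Taking expectations in (1) proves Theorem 1. ∎

### A.2 Preliminaries

A randomized rule is a mixture of deterministic rules, with weights that do not depend on $S$. The maxima defining $W_p$ and $\delta_p$ are therefore attained at deterministic rules. From now on, all rules are deterministic.

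Let $\ell_\pi(s)$ be the trajectory of $\pi$ in stratum $s$, and put $u_\pi(s)=u(\ell_\pi(s),s)$. We abbreviate $hd$ as $a$ and set $p(a)=p(h)$. Write $g\in\pi$ if every decision in $g$ is the one prescribed by $\pi$, and define $a\in\pi$ likewise. For $g\in\pi$, we have $g\in s$ if and only if $g\preceq\ell_\pi(s)$. Hence
$$\sum_{\ell\in\pi,\ \ell\succeq g}p(\ell)=p(g)\qquad(g\in\pi),\tag{2}$$
and the same holds with $a$ in place of $g$.

Let $\mathcal A$ be the span of the functions $s\mapsto\mathbb 1\{g\in s\}$. It contains the constants, and each of its members has the same mean under all laws in $\mathcal Q(p)$.

**Lemma 2 (Duality).** *Let $F$ be a function of the stratum, and let $w_p(F)=\max_{Q,Q'\in\mathcal Q(p)}(\mathbb E_QF-\mathbb E_{Q'}F)$.*

*(a) There are $G,N\in\mathcal A$ with $|F-G|\le N$ and $\mathbb E_QN=w_p(F)/2$ for all $Q\in\mathcal Q(p)$.*

*(b) $\max_pw_p(F)=2\min_{G\in\mathcal A}\|F-G\|_\infty$.*

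*Proof.* (a) Linear programming duality gives $G^-,G^+\in\mathcal A$ with $G^-\le F\le G^+$ whose means are the minimum and maximum of $\mathbb E_QF$ over $\mathcal Q(p)$. Take $G=(G^++G^-)/2$ and $N=(G^+-G^-)/2$.

(b) For $G\in\mathcal A$ we have $w_p(F)=w_p(F-G)\le2\|F-G\|_\infty$. Conversely, suppose the distance from $F$ to $\mathcal A$ is $\Delta>0$. By the Hahn–Banach theorem, some signed measure of total variation norm one annihilates $\mathcal A$ and integrates $F$ to $\Delta$. Twice its positive part and twice its negative part are probability laws with the same history probabilities. Their means of $F$ differ by $2\Delta$. ∎

For $a=hd$ and $s\ni h$, define the part of the stratum forgone at $a$ as
$$\xi_a=\{g\in s:\ hd'\prec g\text{ for some }d'\ne d\}.$$
A stratum containing $\ell$ is determined by $(\xi_a)_{a\prec\ell}$, and these components vary freely of one another. Let $\mathcal A_a$ be the span of the constants and the functions $\mathbb 1\{g\in\xi_a\}$.

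**Lemma 3 (Decomposition).** *(a) For each rule $\pi$ and each $G\in\mathcal A$, there are numbers $c(\ell)$ and functions $\alpha_a\in\mathcal A_a$ such that*
$$G(s)=c(\ell)+\sum_{a\prec\ell}\alpha_a(\xi_a),\qquad \ell=\ell_\pi(s).\tag{3}$$
*Any constant may be subtracted from $\alpha_a$ by adjusting $c$.*

*(b) If $c(\ell)$ and $\alpha_a\in\mathcal A_a$ are given for all $\ell$ and $a$, the right side of (3) is a sequentially additive function of $(\ell,s)$.*

*Proof.* (a) By linearity, take $G=\mathbb 1\{g\in s\}$. If $g\in\pi$, then $G=\mathbb 1\{g\preceq\ell\}$. Otherwise, let $h$ be the first history at which $g$ departs from $\pi$, and let $a=h\pi(h)$. Then $G=\mathbb 1\{a\prec\ell\}\mathbb 1\{g\in\xi_a\}$.

(b) The functions $\mathbb 1\{a\prec\ell\}$ and $\mathbb 1\{a\prec\ell\}\mathbb 1\{g\in\xi_a\}$ are terms of (1). So is $\mathbb 1\{\ell=hdy\}=\mathbb 1\{hd\prec\ell\}\mathbb 1\{hdy\in s\}$ for terminal $hdy$. ∎

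By Theorem 1, $W_p(u)=W_p(u-v)$ for every $v\in\mathcal U^{\rm Seq}$. This gives the left inequalities in Theorems 2 and 3.

### A.3 Proofs of Theorem 2 and Corollary 1

Delete all histories with $p=0$. No law in $\mathcal Q(p)$ charges a stratum containing one, and a sequentially additive utility on the remaining tree extends to the original tree with zero weights. We may thus assume $p>0$. Put $\eta=W_p(u)/2$.

Let $\mathcal Q_a$ be the set of laws of $\xi_a$ under which each history $g$ forgone at $a$ has probability $p(g)/p(a)$. For $a=hd$ and $Q\in\mathcal Q(p)$, the law of $\xi_a$ given $h\in S$ belongs to $\mathcal Q_a$. A function in $\mathcal A_a$ has the same mean under all laws in $\mathcal Q_a$. Define $\|\alpha\|_a=\max_{Q\in\mathcal Q_a}\mathbb E_Q|\alpha|$.

**Step 1: one approximation for each rule.** Lemma 2(a) gives $G_\pi,N_\pi\in\mathcal A$ with $|u_\pi-G_\pi|\le N_\pi$ and $\mathbb E_QN_\pi\le\eta$. By Lemma 3(a), with $\ell=\ell_\pi(s)$,
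$$G_\pi=c^\pi(\ell)+\sum_{a\prec\ell}\alpha^\pi_a(\xi_a),\qquad N_\pi=b^\pi(\ell)+\sum_{a\prec\ell}\beta^\pi_a(\xi_a).$$
Normalize each $\alpha_a^\pi$ to have mean zero and each $\beta_a^\pi$ to have minimum zero. Since $N_\pi\ge0$ and the $\xi_a$ vary freely, $b^\pi(\ell)\ge0$.

Let $\bar\beta^\pi_a$ be the mean of $\beta^\pi_a$, and put $\varepsilon_\pi(\ell)=b^\pi(\ell)+\sum_{a\prec\ell}\bar\beta^\pi_a$. By (2),
$$\sum_{\ell\in\pi}p(\ell)\varepsilon_\pi(\ell)=\mathbb E_QN_\pi\le\eta.\tag{4}$$

**Step 2: comparing rules that share a trajectory.** Let $\pi$ and $\pi'$ both contain $a$. Write $\gamma_a=\alpha^\pi_a-\alpha^{\pi'}_a$ and $\beta_a=\beta^\pi_a+\beta^{\pi'}_a$, and let $\bar\beta_a$ be the mean of $\beta_a$. Put
$$M_a^\pm=\max_{\xi_a}(\pm\gamma_a-\beta_a),\qquad r_a(\pi,\pi')=\tfrac12(M_a^++M_a^-)+\bar\beta_a.$$
A maximum is at least a mean, so $M_a^\pm\ge-\bar\beta_a$ and $r_a\ge0$. With $z=(M_a^+-M_a^-)/2$, the definition of $M_a^\pm$ gives
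$$|\gamma_a-z|\le\tfrac12(M_a^++M_a^-)+\beta_a\le r_a(\pi,\pi')+\beta_a\quad\text{pointwise}.\tag{5}$$

Suppose both rules contain $\ell$. Then $u_\pi=u_{\pi'}$ on the strata containing $\ell$, so there $\pm(G_\pi-G_{\pi'})\le N_\pi+N_{\pi'}$. Maximizing over each $\xi_a$ separately gives
$$\pm\{c^\pi(\ell)-c^{\pi'}(\ell)\}+\sum_{a\prec\ell}M_a^\pm\le b^\pi(\ell)+b^{\pi'}(\ell).$$
Averaging over the two signs and adding $\sum_{a\prec\ell}\bar\beta_a$, we obtain
$$\sum_{a\prec\ell}r_a(\pi,\pi')\le\varepsilon_\pi(\ell)+\varepsilon_{\pi'}(\ell).\tag{6}$$
Thus a single bound controls the discrepancies in all periods together.

We also claim that any three rules $\sigma,\kappa,\tau$ containing $a$ satisfy
$$\|\alpha^\sigma_a-\alpha^\tau_a\|_a\le r_a(\sigma,\kappa)+r_a(\kappa,\tau)+2(\bar\beta^\sigma_a+2\bar\beta^\kappa_a+\bar\beta^\tau_a).\tag{7}$$
To see this, let $r=r_a(\sigma,\kappa)+r_a(\kappa,\tau)$ and $\beta=\beta^\sigma_a+2\beta^\kappa_a+\beta^\tau_a$. By (5), the mean-zero function $\gamma=\alpha^\sigma_a-\alpha^\tau_a$ satisfies $|\gamma-z|\le r+\beta$ for some constant $z$. Truncating at $\pm r$ writes $\gamma-z=\gamma'+\gamma''$ with $|\gamma'|\le r$ and $|\gamma''|\le\beta$. Under any law in $\mathcal Q_a$,
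$$\mathbb E|\gamma|\le\mathbb E|\gamma'-\mathbb E\gamma'|+\mathbb E|\gamma''-\mathbb E\gamma''|\le\operatorname{Var}(\gamma')^{1/2}+2\mathbb E\beta\le r+2\mathbb E\beta.$$
This proves (7).

**Step 3: reduction to a random rule.** We seek functions $\alpha_a$, not depending on the rule, such that
$$\Phi(\alpha,\pi):=\sum_{a\in\pi}p(a)\|\alpha^\pi_a-\alpha_a\|_a\le(2/\lambda+8)\eta\quad\text{for every }\pi.\tag{8}$$
Let each $\alpha_a$ range over the convex hull of $\{\alpha_a^\pi:a\in\pi\}$, and let $\mu$ range over the laws on rules. Both ranges are compact and convex. The function $\mathbb E_\mu\Phi(\alpha,\pi)$ is continuous, convex in $\alpha$ and linear in $\mu$. The minimax theorem (Sion, 1958) therefore allows us to exchange $\min_\alpha$ and $\max_\mu$. It suffices to find, for each $\mu$, an $\alpha$ with $\mathbb E_\mu\Phi\le(2/\lambda+8)\eta$. By continuity, we may assume that $\mu$ has full support.

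Put $\rho(g)=\mu(g\in\pi)$ and $\rho(a)=\mu(a\in\pi)$. Let $\nu$ be the law under which the decisions $\pi(h)$ are independent across histories, with $\nu(\pi(h)=d)=\rho(hd)/\rho(h)$. Telescoping gives $\nu(g\in\pi)=\rho(g)$. If $\ell$ and $\ell'$ both pass through $a$ and have different outcomes immediately after it, independence gives
$$\nu(\ell\in\pi,\ \ell'\in\pi)=\rho(\ell)\rho(\ell')/\rho(a).\tag{9}$$

Write $\mu_a$ and $\nu_a$ for the two laws conditioned on $a\in\pi$. Choose $\alpha_a=\mathbb E_{\nu_a}\alpha_a^\pi$. By Jensen's inequality,
$$\mathbb E_\mu\Phi\le\sum_a\rho(a)p(a)\,C_a,\qquad C_a:=\mathbb E\|\alpha^\sigma_a-\alpha^\tau_a\|_a,\tag{10}$$
where $\sigma\sim\mu_a$ and $\tau\sim\nu_a$ are independent.

**Step 4: joining two independent rules through a third.** Draw a trajectory $\Lambda$ with $\Pr(\Lambda=\ell)=\rho(\ell)p(\ell)$. Given $\Lambda$, draw independently a rule $\pi^0$ from $\mu$ and rules $\pi^1,\pi^2$ from $\nu$, each conditioned to contain $\Lambda$.

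The pair $(\pi^0,\Lambda)$ has probabilities $\mu(\pi)\mathbb 1\{\ell\in\pi\}p(\ell)$. The same holds for $\pi^1$ and $\pi^2$ with $\nu$ in place of $\mu$. By (2) and (4), $\Pr(a\prec\Lambda)=\rho(a)p(a)$ and $\mathbb E\,\varepsilon_{\pi^i}(\Lambda)\le\eta$. For $a\prec\Lambda$, put
$$J_a=r_a(\pi^0,\pi^1)+r_a(\pi^1,\pi^2),\qquad B_a=\bar\beta_a^{\pi^0}+2\bar\beta_a^{\pi^1}+\bar\beta_a^{\pi^2}.$$
By (6) and $b^\pi\ge0$,
$$\mathbb E\sum_{a\prec\Lambda}J_a\le4\eta,\qquad \mathbb E\sum_{a\prec\Lambda}B_a\le4\eta.\tag{11}$$
We will show that
$$C_a\le\mathbb E\big[J_a/(2\lambda)+2B_a\ \big|\ a\prec\Lambda\big].\tag{12}$$
Substituting (12) into (10) and using (11) then proves (8).

First suppose that every history $ay$ is terminal. Given $a\prec\Lambda$, a rule contains $\Lambda$ exactly when it contains $a$. So $\pi^0$ and $\pi^2$ are conditionally independent with laws $\mu_a$ and $\nu_a$. Inequality (12) follows from (7) and $2\lambda\le1$.

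Otherwise, balance splits $\mathcal Y(a)$ into parts $\mathcal Y_1$ and $\mathcal Y_2$ with probabilities $m_1,m_2\ge\lambda$. Let $E_j$ be the set of trajectories that pass through $ay$ for some $y\in\mathcal Y_j$. By (2), every rule $\pi$ containing $a$ satisfies
$$\sum_{\ell\in\pi,\ \ell\in E_j}p(\ell)=p(a)m_j.\tag{13}$$
Hence $\Pr(\Lambda\in E_j\mid a\prec\Lambda)=m_j$. Moreover, $\pi^0$, $\pi^1$ and $\pi^2$ have marginal laws $\mu_a$, $\nu_a$ and $\nu_a$, whether we condition on $\Lambda\in E_j$ or on $a\prec\Lambda$.

Now take two independent pairs. Let $(\sigma,\ell)$ have the law of $(\pi^0,\Lambda)$ given $\Lambda\in E_1$, and let $(\tau,\ell')$ have the law of $(\pi^2,\Lambda)$ given $\Lambda\in E_2$. Then $(\sigma,\tau)$ is distributed as in (10). Draw $\kappa$ from $\nu$, conditioned to contain both $\ell$ and $\ell'$. By (9) and (13), the probability that $\kappa=\pi$ given $(\sigma,\ell)$ is
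$$\sum_{\ell'\in E_2}\frac{\rho(\ell')p(\ell')}{\rho(a)p(a)m_2}\cdot\frac{\nu(\pi)\,\mathbb 1\{\ell\in\pi,\ \ell'\in\pi\}\,\rho(a)}{\rho(\ell)\rho(\ell')}=\frac{\nu(\pi)\mathbb 1\{\ell\in\pi\}}{\rho(\ell)}.$$
Thus $(\sigma,\kappa)$ has the law of $(\pi^0,\pi^1)$ given $\Lambda\in E_1$. The same calculation, conditional on $(\tau,\ell')$, shows that $(\kappa,\tau)$ has the law of $(\pi^1,\pi^2)$ given $\Lambda\in E_2$. Taking expectations in (7) gives
$$C_a\le\mathbb E[r_a(\pi^0,\pi^1)\mid\Lambda\in E_1]+\mathbb E[r_a(\pi^1,\pi^2)\mid\Lambda\in E_2]+2\,\mathbb E[B_a\mid a\prec\Lambda].$$
Interchange $E_1$ and $E_2$, and average the two bounds. Since $J_a\ge0$ and $m_j\ge\lambda$,
$$\tfrac12\sum_{j=1}^2\mathbb E[J_a\mid\Lambda\in E_j]\le\frac1{2\lambda}\,\mathbb E[J_a\mid a\prec\Lambda].$$
This proves (12).

**Step 5: the approximating utility.** Fix one law in each $\mathcal Q_a$. Let $c(\ell)$ be the mean of $u(\ell,\cdot)$ when the $\xi_a$, $a\prec\ell$, are independent with these laws. Averaging $|u_\pi-G_\pi|\le N_\pi$ in the same way gives $|c(\ell)-c^\pi(\ell)|\le\varepsilon_\pi(\ell)$ for $\ell\in\pi$.

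With $\alpha$ from (8), define $v(\ell,s)=c(\ell)+\sum_{a\prec\ell}\alpha_a(\xi_a)$. It is sequentially additive by Lemma 3(b). For every $\pi$ and every $Q\in\mathcal Q(p)$,
$$\mathbb E_Q|u_\pi-v_\pi|\le\mathbb E_QN_\pi+\sum_{\ell\in\pi}p(\ell)|c^\pi(\ell)-c(\ell)|+\Phi(\alpha,\pi)\le(2/\lambda+10)\eta.$$
The right side equals $(1/\lambda+5)W_p(u)$. ∎

*Proof of Corollary 1.* Every law in $\mathcal Q(p)$ is carried by the strata named in part (a). Drawing all outcomes independently from $m$ gives a law in $\mathcal Q(p)$ that charges each of them. Also, every trajectory belongs to some rule. So the stated agreement is equivalent to $\delta_p(u)=0$, and hence to $W_p(u)=0$.

For part (b), fix a rule $\pi^*$ and put $\varpi=u_{\pi^*}$. Then $W_p(u-\varpi)\le w$, and Theorem 2 applies. ∎

### A.4 Proof of the Upper Bound in Theorem 3

**Lemma 4.** *Consider a tree with at most $T$ periods. Suppose functions $G_\pi\in\mathcal A$ satisfy $|G_\pi(s)-G_{\pi'}(s)|\le w$ whenever $\ell_\pi(s)=\ell_{\pi'}(s)$. Then there is $v\in\mathcal U^{\rm Seq}$ with the following property: for each pair $\ell\in s$, some rule $\pi$ with $\ell_\pi(s)=\ell$ satisfies $|v(\ell,s)-G_\pi(s)|\le(T-1)w$.*

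*Proof.* We use induction on $T$. If $T=1$, a rule is a decision $d$, and we take $v(dy,s)=G_d(s)$.

Let $T\ge2$. Write $\operatorname{mid}\gamma=(\max\gamma+\min\gamma)/2$. This functional commutes with adding constants, and $|\operatorname{mid}\gamma-\operatorname{mid}\gamma'|\le\|\gamma-\gamma'\|_\infty$.

Fix a first decision $d$. A stratum is a triple $(\xi,y,s')$, where $\xi=\xi_d$, $y$ is the outcome under $d$, and $s'$ is a stratum of the subtree rooted at $dy$. The component $\xi$ varies freely of $(y,s')$. A terminal subtree has one stratum and one rule. Each $G\in\mathcal A$ has the form $\alpha(\xi)+H_y(s')$, where $\alpha\in\mathcal A_d$ and $H_y$ lies in the subtree's space $\mathcal A$.

Fix a rule $\pi^*$ that begins with $d$, and let $\alpha^*$ be the $\xi$-component of $G_{\pi^*}$. Fix also an outcome $y$. For a rule $\sigma$ on the subtree at $dy$, let $\pi[\sigma]$ use $\sigma$ on that subtree and $\pi^*$ elsewhere. Write
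$$G_{\pi[\sigma]}(\xi,y',s')=\alpha^*(\xi)+\gamma_\sigma(\xi)+H_{\sigma,y'}(s'),\qquad \operatorname{mid}\gamma_\sigma=0.$$
Choose any $y'\ne y$ and any $s'$. At $(\xi,y',s')$, the rules $\pi[\sigma]$ and $\pi^*$ have the same trajectory for every $\xi$. So $\gamma_\sigma$ is within $w$ of a constant, and the normalization gives $\|\gamma_\sigma\|_\infty\le w$.

Next suppose that $\sigma$ and $\sigma'$ have the same trajectory at $s'$. The hypothesis gives
$$|\gamma_\sigma(\xi)+H_{\sigma,y}(s')-\gamma_{\sigma'}(\xi)-H_{\sigma',y}(s')|\le w\quad\text{for all }\xi.$$
Applying $\operatorname{mid}$ to the two functions of $\xi$ yields $|H_{\sigma,y}(s')-H_{\sigma',y}(s')|\le w$. The family $(H_{\sigma,y})_\sigma$ therefore satisfies the hypothesis on the subtree with the same $w$. Induction supplies a utility $v^{dy}$ with error at most $(T-2)w$. If $dy$ is terminal, let $v^{dy}$ be the constant $H_{\sigma,y}$.

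Carry out this construction for all $d$ and $y$, and define $v(dy\ell',s)=\alpha^*(\xi)+v^{dy}(\ell',s')$. The terms $\alpha^*$ and the terminal constants are sequentially additive by Lemma 3(b). Each term of $v^{dy}$ becomes a term of (1) when its histories are prefixed by $dy$. Finally, for the rule $\sigma$ supplied by the induction,
$$|v-G_{\pi[\sigma]}|\le\|\gamma_\sigma\|_\infty+(T-2)w\le(T-1)w.\qquad∎$$

By Lemma 2(b), we can choose $G_\pi\in\mathcal A$ with $\|u_\pi-G_\pi\|_\infty\le W(u)/2$ for every $\pi$. These functions satisfy the hypothesis of Lemma 4 with $w=W(u)$. The resulting $v$ has $|u-v|\le W(u)/2+(T-1)W(u)$ everywhere. ∎

### A.5 Optimality of the Constants

Let the decisions be the $K=2^k$ vectors in $\{0,1\}^k$, with addition modulo two. Outcomes are binary. A history is terminal when its last outcome is $0$ or it has $T$ periods. For a sign vector $\zeta=(\zeta(j))_{j\ne0}$, define
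$$f(d,\zeta)=\frac2K\sum_{j\ne0}(-1)^{d\cdot j}\zeta(j),\qquad \bar f(\zeta)=\tfrac12\Big\{\max_df(d,\zeta)+\min_df(d,\zeta)\Big\}.$$
For $d\ne d'$, the signs $(-1)^{d\cdot j}$ and $(-1)^{d'\cdot j}$ differ at exactly $K/2$ values of $j$. Hence $|f(d,\zeta)-f(d',\zeta)|\le2$, and
$$|f(d,\zeta)-\bar f(\zeta)|\le1.\tag{14}$$
If $\zeta(j)=\epsilon(-1)^{d\cdot j}$ with $\epsilon=\pm1$, then $f(d,\zeta)=2\epsilon(1-1/K)$.

Given $\ell\in s$ with decisions $d_1,d_2,\dots$, put $\zeta_t(j)=(-1)^y$. Here $y$ is the outcome in $s$ of choosing $d_t+j$ after the first $t-1$ periods of $\ell$.

**The constant in Theorem 2.** Take $T=2$. Let the first outcome under decision $0$ equal $1$ with probability $1-\lambda$, and let all other outcomes be fair. This $p$ is $\lambda$-balanced. Define
$$u=\begin{cases}f(d_2,\zeta_1)&\text{if }d_1=0,\ y_1=1,\\ \bar f(\zeta_1)&\text{if }d_1=0,\ y_1=0,\\ 0&\text{if }d_1\ne0.\end{cases}$$
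For the rule that chooses $0$ and then $d$, the function $f(d,\zeta_1)$ belongs to $\mathcal A$. By (14), it differs from $u_\pi$ by at most $\mathbb 1\{Y_1(0)=0\}$. Hence $W_p(u)\le2\lambda$.

Let $Q_d$ be the law under which $\zeta_1(j)=\epsilon(-1)^{d\cdot j}$ for a fair sign $\epsilon$, with all other outcomes drawn independently from $m$. Then $Q_d\in\mathcal Q(p)$. Draw $d$ uniformly, draw $S\sim Q_d$, and apply the rule that chooses $0$ and then $d$. With $\phi=\epsilon\,\mathbb 1\{Y_1(0)=1\}$,
$$\mathbb E[\phi u]=2(1-\lambda)(1-1/K).$$

Each term of (1) is orthogonal to $\phi$. If $g$ is empty or begins with decision $0$, the term and $Y_1(0)$ are jointly independent of $\epsilon$. If $g$ begins with $j\ne0$, the term vanishes unless $h$ is empty. In that case it depends only on $\zeta_1(j)$ and on independent second-period outcomes. Because $d$ is uniform, $\zeta_1(j)$ is independent of $(\epsilon,Y_1(0))$.

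Thus $\mathbb E|u-v|\ge\mathbb E[\phi u]$ for every $v\in\mathcal U^{\rm Seq}$. An average over $d$ is at most a maximum, so
$$\delta_p(u)\ge2(1-\lambda)(1-1/K)>0.$$
The ratio $\delta_p(u)/W_p(u)$ is therefore at least $(1/\lambda-1)(1-1/K)$. Letting $K\to\infty$ completes the proof of Theorem 2. ∎

**The constant in Theorem 3.** For $T=1$, the two bounds coincide. Let $T\ge2$. For a trajectory with $n$ periods, define
$$u(\ell,s)=\sum_{t=1}^{n-1}f(d_{t+1},\zeta_t)+\begin{cases}\bar f(\zeta_n)&\text{if }n<T,\\ \operatorname{sign}f(d_2,\zeta_1)&\text{if }n=T.\end{cases}$$
For a rule $\pi$, let $h^\pi_t$ and $d^\pi_t$ be its histories and decisions when all outcomes equal $1$. The function
$$G_\pi(s)=\sum_{t=1}^{T-1}\mathbb 1\{h^\pi_{t-1}\in s\}\,f(d^\pi_{t+1},\zeta_t)$$
belongs to $\mathcal A$, because $\mathbb 1\{h^\pi_{t-1}\in s\}\zeta_t(j)$ is a difference of two history indicators. If $\ell_\pi(s)$ has $n$ periods, then $h^\pi_{t-1}\in s$ exactly when $t\le n$. So (14) gives $|u_\pi-G_\pi|\le1$, and hence $W(u)\le2$.

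Now draw $d_1,\dots,d_T$ independently and uniformly, and put $\ell=(d_1,1,\dots,d_T,1)$. For $\epsilon=\pm1$, let $s^\epsilon$ be the stratum containing $\ell$ in which $\zeta_t(j)=\epsilon(-1)^{d_{t+1}\cdot j}$ for $t<T$ and all remaining outcomes are $0$. Then
$$u(\ell,s^\epsilon)=\epsilon\,\{1+2(T-1)(1-1/K)\}.$$

We claim that the mean of each term $\mathbb 1\{hd\prec\ell\}\mathbb 1\{g\in s^\epsilon\}$ of (1) does not depend on $\epsilon$. On the event that all decisions in $g$ agree with those in $\ell$, we have $g\in s^\epsilon$ if and only if $g\preceq\ell$, for either sign.

Otherwise, let $t$ be the first period of disagreement, with $g$ choosing $d_t+j$, and condition on $d_1,\dots,d_t$. Since $h\preceq g$, this conditioning determines whether $hd\prec\ell$. If $t=T$, the event $g\in s^\epsilon$ does not involve $\epsilon$. If $t<T$, it depends only on $\zeta_t(j)$, which is a fair sign for either value of $\epsilon$. This proves the claim.

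Consequently, every $v\in\mathcal U^{\rm Seq}$ satisfies
$$\|u-v\|_\infty\ge\tfrac12\,\mathbb E\big[(u-v)(\ell,s^{+1})-(u-v)(\ell,s^{-1})\big]=1+2(T-1)(1-1/K).$$
Thus $\delta(u)/W(u)\ge\tfrac12+(T-1)(1-1/K)$, which tends to $T-\tfrac12$ as $K\to\infty$. ∎
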